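# Agnostic Anchored Factor Analysis: Anchors Make Maximum Likelihood Approximable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that anchors make maximum likelihood learning of discrete factor analysis models approximable in polynomial time, for every data distribution. We consider networks of bounded in-degree whose conditional probabilities are bounded away from zero. If each variable has at most $\Delta$ children and each anchor errs with probability at most $\eta\le 1/4$, a method-of-moments algorithm comes within a factor $1+O(\Delta/\log(1/\eta))$ of the smallest possible KL divergence from the data. The factor does not depend on the number of variables, and it also holds against a supervised learner that sees the latent variables. Unless NP = RP, its order is optimal, and without anchors no polynomial factor is achievable. We also obtain a dimension-free factor for dense noisy-or loadings.

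## 1 Introduction

Latent variable models are almost never fitted to data that they generated. A hospital's records do not come from a noisy-or network, and a phrase chosen to signal one disease will depend a little on others. Maximum likelihood keeps its meaning in this situation, since it seeks the model closest to the data in KL divergence. It is, however, intractable in general (e.g., Abe and Warmuth, 1992). The method of moments is tractable, but its guarantees usually assume that the model is true, and it can fail badly otherwise (Kulesza et al., 2014).

Halpern, Horng and Sontag (2015) met both difficulties in anchored discrete factor analysis (ADFA), where each latent variable has an *anchor*, a noisy copy with known noise rates. They established consistency for exact anchors, observed that real anchors are inexact, and proposed marginal polytope constraints as an empirical remedy. They closed by noting that they knew of no way in which anchors make likelihood-based learning easier.

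We show that anchors do make it easier, and we determine by how much. Algorithm 1 performs no inference and never evaluates a marginal likelihood, yet it competes with the global likelihood optimum on arbitrary data. A direct perturbation argument would lose an additive term that grows with the number of variables. The main technical step removes this term, even when the learned graph differs from the best one.

> **Algorithm 1.** Agnostic learning of an anchored model.
>
> **Input:** samples, anchor noise rates, out-degree bound $\Delta$.
> 1. Replace each anchor by an unbiased estimate of its latent variable (Section 3).
> 2. For each variable and permitted parent set, find the table with the highest corrected score.
> 3. Find the highest-scoring distribution over graphs whose expected out-degrees are at most $\Delta$ (Section 4.1).
>
> **Output:** a graph drawn from this distribution, with its tables.

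**Contributions:**

- For any bounded-degree class of networks with positive tables, maximizing a corrected fully observed score approximates maximum likelihood within a dimension-free factor (Theorem 1).
- For an unknown latent tree, or an unknown network with a known order, we achieve the factor $1+O(\Delta/\log(1/\eta))$ in polynomial time (Theorem 2).
- We obtain a dimension-free factor for noisy-or loadings with no sparsity assumption (Theorem 3).
- We prove a matching lower bound (Theorem 4), and show that without anchors no polynomial factor is possible (Theorem 5).

**Road map:**

- Section 2 defines the task.
- Section 3 reviews earlier work and bounds the effect of misspecification on recovered moments.
- Section 4 gives the learning algorithms.
- Section 5 gives the lower bounds. The longer proofs are in the appendices.

## 2 The agnostic anchored factor analysis task

**Notation:** There are $m$ latent variables $Y_i$ and $n$ observed variables $X_j$, all binary. We write $Z=(Y,X)$ and $M=m+n$. The anchors $A_1,\dots,A_m$ are additional observed variables, with given tables $T_i(a\mid y)$. A model is a Bayesian network $Q$ on $Z$. It defines the joint law
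$$(Q\otimes T)(z,a)=Q(z)\prod_iT_i(a_i\mid y_i),$$
whose marginal on $(X,A)$ is $Q^{\rm obs}$. The network is *$\alpha$-positive* if all entries of its tables lie in $[\alpha,1-\alpha]$. We write $k\ge1$ and $\Delta\ge1$ for bounds on its in-degree and out-degree. Logarithms are natural.

**Anchors:** We require known functions $U_i=u_i(A_i)$ with $|U_i|\le B$, where $B\geq 1$, and $\mathbb E_{T_i}[U_i\mid Y_i]=Y_i$. For observed variables we set $U_i=Z_i$. Anchor quality is measured by any $\tau\in(0,1]$ such that
$$\mathbb E_{T_i}\big[e^{|U_i-y|/(4B\tau)}\,\big|\,Y_i=y\big]\le2\qquad\text{for all } i \text{ and } y\in\{0,1\}.$$
The value $\tau=1$ is always valid.

A binary anchor with false positive rate $\eta_0$ and false negative rate $\eta_1$ has $U_i=(A_i-\eta_0)/(1-\eta_0-\eta_1)$. So every informative anchor qualifies. If both rates are at most $\eta\le1/4$, we can take $B=2$ and $\tau=1/\log(1/\eta)$, because the expectation above is then at most $\eta^{13/16}+\eta^{-\eta/4}<2$. Missing data are also covered: the anchor is either the value itself or a blank.

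Constants $C,c>0$ depend only on $\alpha,k,B$. Constants $C_\Delta,c_\Delta$ may also depend on $\Delta$.

**The task:** We receive $N$ independent samples from an *arbitrary* distribution $D$ on $(X,A)$. For a class $\mathcal Q$, put $\mathrm{OPT}=\inf_{Q\in\mathcal Q}\mathrm{KL}(D\|Q^{\rm obs})$. A *completion* of $D$ is any joint law $J$ of $(Z,A)$ with marginal $D$. Write $L(J,Q)=\mathrm{KL}(J\|Q\otimes T)$.

**Definition 1.** An algorithm with output $\hat Q$ is *$\beta$-competitive* with $\mathcal Q$, to accuracy $\varepsilon$, if for every $D$, every completion $J$ and every $Q\in\mathcal Q$,
$$\mathbb E\,L(J,\hat Q)\le\beta\,L(J,Q)+\varepsilon .$$

The chain rule gives $\mathrm{KL}(D\|Q^{\rm obs})=\min_JL(J,Q)$, the identity behind EM (Neal and Hinton, 1998). A competitive algorithm therefore approximates maximum likelihood:
$$\mathbb E\,\mathrm{KL}(D\|\hat Q^{\rm obs})\le\beta\cdot\mathrm{OPT}+\varepsilon .$$

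Definition 1 says more. If $J$ is the law of the data together with their true labels, it compares $\hat Q$ with the best model fitted to those labels. Nothing is assumed about $J$. Anchors may have extra parents, depend on one another, or have noise rates different from the stated ones.

Any two $\alpha$-positive networks differ by at most $M\log(1/\alpha)$ in log-likelihood. The guarantee is thus informative whenever $(\beta-1)\,\mathrm{OPT}$ is small compared with $M$.

## 3 Recovering moments under misspecification

### 3.1 Previous work: corrected scores

For a function $g$ on $\{0,1\}^M$, let $\tilde g$ be its multilinear extension, and let $\hat{\mathbb E}g$ be the sample average of $\tilde g(U)$. For binary anchors, this is the expectation of $g$ under the unconstrained, possibly signed, marginals recovered as in Chaganty and Liang (2014) and Halpern et al. (2015). The *corrected score* of a network is
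$$\hat\ell(Q)=\hat{\mathbb E}\log Q .$$
It is the usual fully observed log-likelihood, evaluated at the recovered moments.

Such corrections are classical (Nakamura, 1990; Natarajan et al., 2013). Related estimators have been analyzed for noisy trees (Nikolakakis et al., 2019), noisy Ising models (Goel et al., 2019) and incomplete data (Van den Broeck et al., 2015). Those analyses assume a correct model, as does the anchor-free noisy-or algorithm of Arora et al. (2017).

Guarantees under misspecification are known for *fully observed* networks. They hold in KL divergence for trees (Chow and Liu, 1968; Bhattacharyya et al., 2021), and in a weaker form for factor graphs (Abbeel et al., 2006). Cheng et al. (2018) treat outliers on a fixed graph, and Boix-Adserà et al. (2021) obtain a constant factor in local total variation for tree Ising models. We know of no earlier dimension-free approximation of maximum likelihood for anchored networks.

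### 3.2 The bias of the recovered moments

Fix a completion $J$ and a network $Q$ with $\kappa=L(J,Q)<\infty$. Let $P$ be the law of $Z$ under $J$. Unmarked expectations in the lemmas are under $J$. Number the variables in a topological order of $Q$, and define
$$K_i=\mathbb E\,\mathrm{KL}\big(P(Z_i\mid Z_{<i})\,\|\,Q(Z_i\mid Z_{\mathrm{pa}(i)})\big),\qquad a_i=\mathbb E\,\mathrm{KL}\big(J(A_i\mid Z,A_{<i})\,\|\,T_i(\cdot\mid Y_i)\big),$$
with $a_i=0$ for observed variables. Put $K=\sum_iK_i=\mathrm{KL}(P\|Q)$. For any network $Q'$, put $K'=\mathrm{KL}(P\|Q')$. The chain rule gives
$$\kappa=K+\sum_ia_i,\qquad L(J,Q')=K'+\sum_ia_i. \tag{1}$$

The anchors therefore share a single budget of misspecification. Spending it one coordinate at a time follows Marton's (1986) transportation argument.

**Lemma 1.** Let $\delta_i=\mathbb E[U_i-Z_i\mid Z,A_{<i}]$. Then $\mathbb E\delta_i^2\le Ca_i$. For every set $S$ of at most $k+1$ variables,
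$$\Big|\mathbb E\prod_{i\in S}U_i-\mathbb E\prod_{i\in S}Z_i\Big|\le C\tau\sum_{i\in S}(\sqrt{a_i}+a_i).$$

*Proof.* The first claim is Pinsker's inequality.

For the second, condition on $(Z,A_{<i})$, and let $a$ be the resulting divergence, so that $\mathbb Ea=a_i$. Under $T_i$, the variable $\zeta=(U_i-Z_i)/(4B\tau)$ has mean zero and $\mathbb Ee^{|\zeta|}\le2$. Hence $\mathbb E_{T_i}e^{t\zeta}\le1+t^2$ for $|t|\le1$. The Gibbs variational inequality gives $t\,\mathbb E_J\zeta\le a+t^2$. Taking $t=\pm\min(1,\sqrt a)$ and averaging yields $\mathbb E|\delta_i|\le C\tau(\sqrt{a_i}+a_i)$.

Now replace $Z_i$ by $U_i$ in increasing order of $i\in S$. Each step changes the product by $U_i-Z_i$ times a function of $(Z,A_{<i})$ bounded by $B^k$. ∎

Let $\sigma$ be the largest sampling error among these moments of $U$. Hoeffding's inequality and a union bound give $\mathbb E\sigma^2\le C\log(2M)/N$.

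### 3.3 From moments to likelihood

Given $Q'$, let $\lambda_i$ be one plus the number of children of $i$ in $Q$ plus its number of children in $Q'$. Define
$$\Gamma=\sum_i\lambda_i(K_i+a_i).$$
The key fact is that two networks that both fit $P$ well differ by a sum of small local terms.

**Definition 2.** The pair $Q,Q'$ has a *local decomposition* with constant $C$ if $\log Q'-\log Q$ is a constant plus at most $CM$ functions $f_F$ such that:

1. each $f_F$ is multilinear of degree at most $k+1$ in a set $F$ of at most $2k+1$ variables, and $\|f_F\|_\infty\le C$;
2. variable $i$ occurs in at most $C\lambda_i$ of the terms;
3. $\sum_F\|f_F\|_\infty^2\le C(K'+\Gamma)$.

Call a network an *ADFA forest* if its latent variables form a directed forest and every parent in the network is latent.

**Lemma 2.** Let $Q,Q'$ be $\alpha$-positive, with in-degree at most $k$. They have a local decomposition:

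- (a) with constant $C$, if the numbering is a topological order for both;
- (b) with constant $C$, if both are ADFA forests and the latent variables are numbered first;
- (c) with constant $C_\Delta$, if both have out-degree at most $\Delta$.

The proof is in Appendix A.

**Lemma 3.** Given a local decomposition, for every sample,
$$(1-\tau/2)K'\le K+\hat\ell(Q)-\hat\ell(Q')+C\tau\Gamma+CM\sigma^2/\tau. \tag{2}$$
In case (c), $C$ is replaced by $C_\Delta$.

*Proof.* With $f=\log Q'-\log Q$, we have
$$K'-K=-\mathbb E_Pf=\hat\ell(Q)-\hat\ell(Q')+(\hat{\mathbb E}f-\mathbb E_Pf).$$
Each $f_F$ has at most $C$ monomials, with coefficients at most $C\|f_F\|_\infty$. By Lemma 1 and Cauchy–Schwarz,
$$\hat{\mathbb E}f-\mathbb E_Pf\le C\sum_F\|f_F\|_\infty\Big(\sigma+\tau\sum_{i\in F}(\sqrt{a_i}+a_i)\Big)\le C\sqrt{K'+\Gamma}\,\big(\sigma\sqrt M+\tau\sqrt\Gamma\big)+C\tau\Gamma .$$
The first term on the right is at most $\frac\tau2(K'+\Gamma)+CM\sigma^2/\tau+C\tau\Gamma$. ∎

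## 4 Model learning

### 4.1 Learning the structure and the tables

Our first result holds for any class, with no restriction to trees or to a known order.

**Theorem 1.** Let $\mathcal Q$ be any class of $\alpha$-positive networks with in-degree at most $k$ and out-degree at most $\Delta$. Let $\hat Q\in\mathcal Q$ maximize $\hat\ell$ to within $\varepsilon/4$. If $N\ge C_\Delta M\log(2M)/(\tau\varepsilon)$, then $\hat Q$ is $(1+C_\Delta\tau)$-competitive with $\mathcal Q$, to accuracy $\varepsilon$.

*Proof.* Apply (2) with $Q'=\hat Q$, using Lemma 2(c). We have $\hat\ell(Q)-\hat\ell(\hat Q)\le\varepsilon/4$, $\Gamma\le3\Delta\kappa$, and $(1-\tau/2)^{-1}\le1+\tau$. Taking expectations over the sample gives $\mathbb EK'\le K+C_\Delta\tau\kappa+\varepsilon$. Now use (1). ∎

Any score-based structure learner that accepts signed counts can be used here. Such learning is NP-hard in general even for fully observed data (Chickering, 1996), so we turn to tractable classes.

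Give each variable a list of permitted parent sets of size at most $k$. Each set carries either all $\alpha$-positive tables or all $\alpha$-positive noisy-or tables. Require either that parents precede their children in a given order, or that the network be an ADFA forest. Let $\mathcal Q_\Delta$ be the resulting networks of out-degree at most $\Delta$, and assume that there is at least one.

**Theorem 2.** Using $N=\lceil CM\log(2M)/(\tau\varepsilon)\rceil$ samples and time $\mathrm{poly}(M,1/\tau,1/\varepsilon)$ for fixed $k$, Algorithm 1 is $(1+C\tau\Delta)$-competitive with $\mathcal Q_\Delta$, to accuracy $\varepsilon$. In particular, for binary anchors with error rates at most $\eta\le1/4$, and for every $D$,
$$\mathbb E\,\mathrm{KL}(D\|\hat Q^{\rm obs})\le\Big(1+\frac{C\Delta}{\log(1/\eta)}\Big)\mathrm{OPT}+\varepsilon .$$
The output satisfies all the constraints of the class, except that the out-degree bound holds in expectation. If the graph is given, the output uses that graph.

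*Proof.* The score is a sum over variables. For each variable $i$ and permitted parent set $S$, a grid search in constant dimension finds a table whose score $s_{i,S}$ is within $\varepsilon/(4M)$ of the best. Maximize $\sum_{i,S}q_{i,S}s_{i,S}$ subject to
$$q\ge0,\qquad\sum_Sq_{i,S}=1\ \text{ for all }i,\qquad\sum_{i}\sum_{S\ni h}q_{i,S}\le\Delta\ \text{ for all }h.$$

For ADFA forests, also require that the weights of the latent arcs lie in the convex hull of directed forests. Linear optimization over this hull takes polynomial time (Edmonds, 1967). Hence the program can be solved, and these weights written as an explicit convex combination of forests, in polynomial time (Grötschel et al., 1988).

Draw the forest from that combination. Draw every other parent set, and all of them in the ordered case, according to $q$. Given the sample, $\mathbb E\hat\ell(\hat Q)\ge\hat\ell(Q)-\varepsilon/4$ for every $Q\in\mathcal Q_\Delta$. Also $\mathbb E\lambda_i\le3\Delta$, so $\mathbb E\Gamma\le3\Delta\kappa$. By Lemma 2(a,b), inequality (2) holds for every draw. Take its expectation and conclude as in Theorem 1. ∎

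Positivity cannot be dropped from the class of competitors. Take $n=0$, symmetric anchors with error $1/4$, and $p=m^{-1/2}$. Generate $D$ from independent $\mathrm{Bernoulli}(p/2)$ latent variables. The models $Y\equiv0$ and $\mathrm{Bernoulli}(p)^m$ both fit $D$ with divergence $O(1)$. Their optimal completions have latent laws $Y\equiv0$ and $\mathrm{Bernoulli}(p')^m$, with $p'\ge p/3$. The divergences from these two laws to any single model sum to at least $-m\log(1-p')\ge\sqrt m/3$.

### 4.2 Learning dense factor loadings

The original ADFA model places no bound on the number of parents of an observation. We can allow this too. Write the noisy-or tables as
$$Q(X_j=0\mid y)=\phi_j(y)=\exp\Big(-w_{0j}-\sum_iw_{ij}y_i\Big).$$
For $\Lambda\ge1$, let $\mathcal W$ be the polytope given by
$$w_{ij}\ge0,\qquad w_{0j}\ge-\log(1-\alpha),\qquad w_{0j}+\sum_{i\ge1}w_{ij}\le\log\frac1\alpha,\qquad\sum_jw_{ij}\le\Lambda\ \ (i\ge1).$$
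Any set of weights may also be prescribed to be zero. The first three constraints say exactly that the tables are $\alpha$-positive and noisy-or. The last limits the total load on each latent variable.

**Theorem 3.** Consider models with loadings in $\mathcal W$ whose latent variables form an $\alpha$-positive forest, with at most $\Delta$ latent children each. An algorithm running in time $\mathrm{poly}(M,1/\varepsilon)$ is $C\Delta\Lambda$-competitive with this class, to accuracy $\varepsilon$. Here $C$ depends only on $\alpha$ and $B$. The output is an $\alpha$-positive latent forest with loadings in $\mathcal W$.

The algorithm learns the forest from the anchors by Theorem 2. It then finds an approximate stationary point, over $\mathcal W$, of
$$\hat R(w)=\hat{\mathbb E}\sum_j\big[\phi_j(Y)-(1-X_j)\log\phi_j(Y)\big].$$
This objective need not be convex, but Appendix B shows that every approximate stationary point is good. Debiasing an exponential factor by factor is an idea also used by Goel et al. (2019). Loh and Wainwright (2012) studied nonconvex corrected losses in well-specified linear regression.

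## 5 Lower bounds

In both results the algorithm is randomized and has sample access to $D$.

**Theorem 4.** There is an absolute constant $c>0$ with the following property. Fix a rational $\eta\in(0,1/4]$, an integer $\Delta$, and $1\le\beta\le c\Delta/\log(1/\eta)$. Use symmetric anchors with error $\eta$. Suppose that a polynomial-time algorithm, given a bipartite graph of in-degree at most 3 and out-degree at most $\Delta$, returns noisy-or loadings on that graph and *any* latent distribution, with
$$\mathbb E\,\mathrm{KL}(D\|\hat Q^{\rm obs})\le\beta\cdot\mathrm{OPT}+1\qquad\text{for all }D.$$
Here OPT is over $\frac18$-positive noisy-or models on the graph with independent uniform latent variables. Then NP = RP.

Together with Theorem 2, this shows that the best polynomial-time factor is
$$\Theta\big(1+\Delta/\log(1/\eta)\big).$$
It also shows that the linear dependence on $\Lambda$ in Theorem 3 is necessary. In particular, no tractable relaxation of the marginal polytope can improve the order of the worst-case factor.

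**Theorem 5.** Remove the anchors. Let OPT be over $\frac18$-positive noisy-or models with $m$ independent latent variables and all degrees at most 4. Fix any integer $b\ge0$. Suppose that an algorithm running in time $\mathrm{poly}(M,1/\varepsilon)$ returns a noisy-or model with $m$ independent latent variables, with
$$\mathbb E\,\mathrm{KL}(D\|\hat Q^{\rm obs})\le n^b\cdot\mathrm{OPT}+\varepsilon\qquad\text{for all }D.$$
Then NP = RP.

With anchors, Theorem 2 gives a constant factor for this same class. The proofs are in Appendices C and D, and Table 1 collects the results.

| Model class | Factor achieved | Limit, unless NP = RP |
|---|---|---|
| Any bounded-degree class, given a score maximizer | $1+C_\Delta\tau$ | |
| Unknown latent forest, or known order | $1+O(\Delta/\log\frac1\eta)$ | $\Omega(\Delta/\log\frac1\eta)$ |
| Latent forest with dense noisy-or loadings | $O(\Delta\Lambda)$ | $\Omega(\Lambda)$ |
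| Bounded-degree noisy-or, no anchors | | no factor $n^{O(1)}$ |

*Table 1: Approximability of maximum likelihood for $\alpha$-positive models on arbitrary data.*

## 6 Conclusion

Anchors turn an inapproximable likelihood problem into one with a dimension-free approximation factor, and low-order moments attain the optimal order. That factor compares the number of children of a latent variable with the log-odds of its anchor. Two questions remain open. Our lower bound uses observations with several parents, so a latent tree with only its anchors might admit a factor independent of the degree. We also do not know whether the constant in Theorem 1 can be made polynomial in $\Delta$.

## A Local decompositions exist

We prove Lemma 2. Let $p_i=P(Z_i=1\mid Z_{<i})$ and $\theta_i=Q(Z_i=1\mid Z_{\mathrm{pa}(i)})$. Pinsker's inequality gives $\mathbb E(p_i-\theta_i)^2\le K_i/2$. Call $i$ *good* if $\sqrt{K_i}\le(\alpha/2)^{2k+1}$, and *bad* otherwise. We use three facts.

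**(G1)** Every assignment to $t\le2k+1$ good variables has probability at least $(\alpha/2)^t$ under $P$. This follows by induction, since an event $H$ determined by $Z_{<i}$ satisfies $P(H,Z_i=z)\ge\alpha P(H)-\sqrt{K_i}$.

**(G2)** If $i$ is good, then $\mathbb E\,\mathrm{Var}(Z_i\mid Z_{<i})\ge\alpha(1-\alpha)-\sqrt{K_i}\ge\alpha/4$.

**(G3)** $\sum_{i\text{ bad}}\lambda_i\le C\Gamma$, by the definition of $\Gamma$.

In each case below, properties 1 and 2 of Definition 2 are immediate from the construction. We verify property 3.

### A.1 A common order

Let $f_i$ be the log-ratio of the two tables of $Z_i$. Define $K_i'$ and $\theta_i'$ from $Q'$, so that $\sum_i K_i'=K'$. By (G3), at most $C\Gamma$ terms involve a bad variable, and each is bounded by $\log(1/\alpha)$. For every other term, positivity, (G1) and Pinsker's inequality give
$$\|f_i\|_\infty^2\le C\max(\theta_i-\theta_i')^2\le C\,\mathbb E(\theta_i-\theta_i')^2\le C(K_i+K_i').$$

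### A.2 Two forests

Both networks can list the observed variables last and in the same order, so their tables are handled by A.1. It remains to treat the latent forests. Let $E,E'$ be their undirected edge sets. Let $I_e$ be the mutual information, under $P$, between the endpoints of $e$.

**Step 1: each edge of $E'$ nearly separates the variables.** For $e\in E'$ and a latent variable $x\notin e$, let $u$ be the endpoint of $e$ nearer to $x$ in the forest of $Q'$, and $w$ the other endpoint. If $x$ lies in another tree, let $u$ be the parent endpoint. Put $\omega_e=\max_xI(Y_x;Y_w\mid Y_u)$. We claim that
$$\sum_{e\in E'}\omega_e\le3K'. \tag{3}$$

Write $\pi(i)$ for the parent of $i$ in $Q'$. For any topological order $\prec$ of this forest, the quantities
$$h_i^\prec=H(Y_i\mid Y_{\pi(i)})-H(Y_i\mid Y_{\prec i})$$
are nonnegative and sum to at most $K'$. Consider the edge $e=\{i,\pi(i)\}$.

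If $x$ is not a descendant of $i$, then it precedes $i$ in one of two fixed, mirror-image depth-first preorders. In that order, $I(Y_x;Y_i\mid Y_{\pi(i)})\le h_i^\prec$. These cases contribute at most $2K'$.

For descendants $x$, fix one preorder. Let $S(i,b)$ be the nodes of the subtree of $i$ that precede $b$. By the chain rule, and since $S(i,b)\cup\{\pi(i)\}\subseteq S(\pi(i),b)$,
$$I(Y_x;Y_{\pi(i)}\mid Y_i)\le\sum_{b\text{ strictly below }i}\big[H(Y_b\mid Y_{S(i,b)})-H(Y_b\mid Y_{S(\pi(i),b)})\big].$$
For fixed $b$, the sum of the brackets over its non-root ancestors $i$ telescopes to at most $h_b^\prec$. This proves (3).

**Step 2: edges of $E'\setminus E$ are weak.** By (G3), at most $C\Gamma$ of these edges have a bad endpoint, and each has $I_e\le\log2$. Consider any other edge $e=\{j,l\}\in E'\setminus E$, with $l<j$. If $j$ has no parent in $Q$, then $I_e\le K_j$. Otherwise its parent $x$ differs from $l$, and $I(Y_j;Y_l\mid Y_x)\le K_j$.

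For binary variables, write $\gamma_{r|t}=\mathbb E[Y_r\mid Y_t=1]-\mathbb E[Y_r\mid Y_t=0]$, or $0$ if $Y_t$ is constant. The law of total covariance and Pinsker's inequality give
$$\big|\mathrm{Cov}(Y_r,Y_s)-\gamma_{r|t}\,\mathrm{Cov}(Y_t,Y_s)\big|\le\sqrt{I(Y_r;Y_s\mid Y_t)}.$$
Let $\{u,w\}=\{j,l\}$ be as in Step 1. Apply this inequality to $(r,s,t)=(u,w,x)$ and to $(x,w,u)$. We have $|\gamma_{u|x}|\le1$ and $\gamma_{u|x}\gamma_{x|u}=\rho_{ux}^2$, the squared correlation, taken to be zero if $Y_x$ is constant. Hence
$$(1-\rho_{ux}^2)\,|\mathrm{Cov}(Y_j,Y_l)|\le\sqrt{K_j}+\sqrt{\omega_e}. \tag{4}$$

By (G2), a good variable satisfies $1-\rho^2\ge\alpha$ with every earlier variable. This covers $u=j$.

For $u=l$, call a good variable $l\ne x$ a *twin* of $x$ if $1-\rho_{lx}^2<\alpha/4$. The quantity $\sqrt{1-\rho^2}$ is the sine of the angle between two lines, so it satisfies the triangle inequality. Thus $x$ has at most one twin, and has none if $x$ is good. The number of edges in which $l$ is a twin of $x$ is therefore at most the number of children in $Q$ of bad variables. This is at most $C\Gamma$.

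For the remaining edges, (G1), (4) and the bound of KL by $\chi^2$ give $I_e\le\rho_{jl}^2\le C(K_j+\omega_e)$. Each $j$ lies on at most $\lambda_j$ edges of $E'$. With (3), we obtain
$$\sum_{e\in E'\setminus E}I_e\le C(K'+\Gamma).$$

**Step 3: edges of $E\setminus E'$ are weak.** Put $\mathcal C=\sum_iH(Y_i)-H(Y)$. The Chow–Liu identity gives $K'\ge\mathcal C-\sum_{E'}I_e$ and $\mathcal C\ge\sum_EI_e$. Hence
$$\sum_{E\setminus E'}I_e\le K'+\sum_{E'\setminus E}I_e\le C(K'+\Gamma).$$

**Step 4: the decomposition.** Let $g_i=\log P(y_i)$ if $i$ is good. Let $g_{ij}=\log\frac{P(y_i,y_j)}{P(y_i)P(y_j)}$ if both $i$ and $j$ are good. Set these functions to zero otherwise. For a latent variable $i$ with parent $j$ in $Q$, write
$$\log Q(y_i\mid y_j)=g_i+g_{ij}+r_i,$$
omitting $j$ and $g_{ij}$ for a root. Define $r_i'$ in the same way from $Q'$. Then
$$\log Q'(y)-\log Q(y)=\sum_i r_i'-\sum_i r_i+\sum_{e\in E'\setminus E}g_e-\sum_{e\in E\setminus E'}g_e .$$

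By (G1), all terms are bounded, and Pinsker's inequality gives $\|g_e\|_\infty^2\le CI_e$. At most $C\Gamma$ of the remainders involve a bad variable. For the others, (G1) and Pinsker's inequality give
$$\|r_i\|_\infty^2\le C\,\mathbb E\,\mathrm{KL}\big(P(Y_i\mid Y_j)\|Q(Y_i\mid Y_j)\big).$$
These divergences sum to at most $K$, and their counterparts for $Q'$ to at most $K'$. Steps 2 and 3 now give property 3.

### A.3 Arbitrary graphs of bounded degree

Let $f=\log Q'-\log Q$, and let $\partial_hf$ be its change when $z_h$ goes from 0 to 1. Both networks factorize over the union of their moral graphs, which has degree at most $2k(\Delta+1)$. Color this graph with $C_\Delta$ colors, so that vertices of the same color are at distance at least 4.

Fix a color, and consider the closed neighborhoods of its vertices. Given all other variables, these blocks are independent under both networks. Each assignment to a block has conditional probability at least $c_\Delta$ under both.

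The function $\partial_hf$ depends only on the block of $h$. So some assignment to that block has a conditional log-ratio of magnitude at least $\|\partial_hf\|_\infty/2$. The Hellinger affinity of the block's two conditional laws is then at most $\exp(-c_\Delta\|\partial_hf\|_\infty^2)$.

Multiply over the blocks, and use that the affinity of the remaining variables is at most 1. By Jensen's inequality,
$$K+K'\ge-2\log\sum_z\sqrt{Q(z)Q'(z)}\ge c_\Delta\sum_{h\text{ of this color}}\|\partial_hf\|_\infty^2 .$$
Sum over the colors, and take the $f_F$ to be the nonconstant monomials of $f$. Each variable $h$ occurs in at most $C_\Delta$ of them, with coefficients at most $2^k\|\partial_hf\|_\infty$. Since $K\le\Gamma$, property 3 follows. ∎

## B Stationary points give good factor loadings

We prove Theorem 3. Fix $J$ and a competitor $Q$ with weights $w$, and number the latent variables first. Theorem 2, applied to $(Y,A)$ with $\tau=1$, gives $\mathbb E\,\mathrm{KL}(P_Y\|\hat Q_Y)\le C\Delta\kappa+\varepsilon$.

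The multilinear extension of $\phi_j$ is
$$\tilde\phi_j(u)=e^{-w_{0j}}\prod_i\big(1-(1-e^{-w_{ij}})u_i\big).$$
Hence $\hat R$ and its gradient are computable in polynomial time, and its second derivatives on $\mathcal W$ are bounded by $C$. For a smooth function on a compact convex set, Frank–Wolfe reaches a gap of order $t^{-1/2}$ in $t$ steps, with a constant polynomial in the smoothness, diameter and range (Lacoste-Julien, 2016). So in polynomial time we find $\hat w\in\mathcal W$ with $\langle\nabla\hat R(\hat w),\hat w-w\rangle\le\varepsilon$ for all $w\in\mathcal W$.

Put $v=\hat w-w$ and $v_j(y)=v_{0j}+\sum_iv_{ij}y_i$. Let $\hat\phi_j$ be the fitted table. The stationarity condition reads
$$\hat{\mathbb E}G\le\varepsilon,\qquad G=\sum_j\big(1-X_j-\hat\phi_j(Y)\big)v_j(Y).$$
The function $\tilde G(U)$ is bounded, and Lipschitz in $(w,\hat w)$, with polynomial constants. A net and Hoeffding's inequality show that, with polynomially many samples, its uniform sampling error $s$ has expectation at most $\varepsilon$. We now fix $\hat w$, so that
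$$\mathbb E\tilde G(U)\le\varepsilon+s. \tag{5}$$

Norms of random variables are in $L^2(J)$. Let $V$ and $\hat W$ be the $m\times n$ matrices $(v_{ij})_{i\ge1}$ and $(\hat w_{ij})_{i\ge1}$, and let $|V|$ be the entrywise absolute value. The row and column sum bounds give operator norms at most $C\sqrt\Lambda$ for $V$, $|V|$ and $\hat W$. Set
$$\Phi=\sum_j\|v_j(Y)\|^2,\qquad\Theta=\Phi+\|V\|_F^2+\Lambda\kappa .$$

**Step 1: the true gradient is large.** By Pinsker's inequality, $1-X_j-\phi_j(Y)$ is a martingale difference given $(Y,X_{<j})$, plus a drift of norm at most $\sqrt{K_j}$. Also $(\phi_j-\hat\phi_j)v_j\ge\alpha v_j^2$. Therefore
$$\mathbb EG\ge\alpha\Phi-\sqrt{\kappa\Phi}. \tag{6}$$

**Step 2: $\Phi$ controls the weights.** Write $\theta_i=\text{const}+b_iY_{\mathrm{pa}(i)}$ for latent $i$, with $b_i=0$ at roots. Decompose $Y_i-\theta_i=e_i+d_i$, where $e_i=Y_i-p_i$. The $e_i$ are centered and orthogonal, with $\|e_i\|^2\ge\alpha/4$ for good $i$. Moreover $\sum_i\|d_i\|^2\le K$.

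The map $g\mapsto\sum_ig_id_i$ thus has at most $16K/\alpha$ singular values above $\sqrt\alpha/4$, and there are at most $CK$ bad variables. So for $g$ in a subspace of codimension at most $CK$, the sum $\sum_ig_i(Y_i-\theta_i)$ has standard deviation at least $\sqrt\alpha\|g\|_2/4$.

Up to a constant, this sum equals $g'\cdot Y$. The linear map $g\mapsto g'$ is invertible and has norm at most $1+\sqrt\Delta$. Hence $\mathrm{Cov}(Y)$ has at most $CK$ eigenvalues below $c/\Delta$. Splitting $V$ between their eigenvectors and the orthogonal complement gives
$$\|V\|_F^2\le CK\|V\|_{\rm op}^2+C\Delta\Phi,\qquad\text{so}\qquad\Theta\le C(\Delta\Phi+\Lambda\kappa). \tag{7}$$

**Step 3: the bias is small.** Define the hybrids $H_l=(U_1,\dots,U_l,Y_{l+1},\dots,Y_m)$. For any $F$ that is multilinear in $y$, with coefficients depending on $X$,
$$F(H_t)=F(Y)+\sum_{l\le t}(U_l-Y_l)\,\partial_lF(H_{l-1}). \tag{8}$$
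Each derivative here is determined by $(Z,A_{<l})$. Split $U_l-Y_l$ into a bounded martingale difference and the drift $\delta_l$ of Lemma 1. This gives
$$\|F(H_t)\|\le\|F(Y)\|+C\Big(\sum_{l\le t}\|\partial_lF(H_{l-1})\|^2\Big)^{1/2}+C\sum_{l\le t}\sqrt{a_l}\,\sup|\partial_lF|, \tag{9}$$
with suprema over all $x$ and the box $[-B,B]^m$.

Put $t_j=\|V_{\cdot j}\|_2+\max_{0\le l\le m}\|v_j(H_l)\|$. Applying (9) to $v_j$ gives $\sum_jt_j^2\le C\Theta$.

*First derivatives.* On the Boolean cube,
$$\Big|\partial_iG-\sum_jv_{ij}(1-X_j-\hat\phi_j)\Big|\le\sum_j\hat w_{ij}\big(|v_j(Y)|+|v_{ij}|\big).$$
Use the martingale decomposition of Step 1 and $|\phi_j-\hat\phi_j|\le|v_j|$. We get
$$\|\partial_iG(Y)\|\le\|V_{i\cdot}\|_2+\sum_j|v_{ij}|(\sqrt{K_j}+t_j)+\sum_j\hat w_{ij}t_j .$$
The squares of these bounds sum to at most $C\Lambda\Theta$.

*Second derivatives.* Let $\psi_j$ be the multilinear extension of $\hat\phi_j$. The extension of $\hat\phi_jv_j$ is
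$$v_j(u)\psi_j(u)+\sum_rv_{rj}u_r(1-u_r)\,\partial_r\psi_j(u).$$
On the box, the derivative of $\psi_j$ in any set of distinct coordinates is at most $\alpha^{-B}$ times the product of their weights. Also $\sum_r|v_{rj}|\hat w_{rj}\le C\|V_{\cdot j}\|_2$. So for $i\ne l$,
$$|\partial_l\partial_i\tilde G(u)|\le C\sum_j\Big(|v_{ij}|\hat w_{lj}+\hat w_{ij}|v_{lj}|+\hat w_{ij}\hat w_{lj}\big(|v_j(u)|+\|V_{\cdot j}\|_2\big)\Big).$$

The matrix of norms $\|\partial_l\partial_i\tilde G(H_{l-1})\|$ is therefore bounded entrywise by
$$C\big(|V|\hat W^\top+\hat W|V|^\top+\hat W\,\mathrm{diag}(t)\,\hat W^\top\big),$$
whose Frobenius norm is at most $C\sqrt{\Lambda\Theta}$. The matrix of suprema obeys the same bound with each $t_j$ replaced by $C$. Its operator norm is thus at most $C\Lambda$.

Applying (9) to each $\partial_i\tilde G$ now gives
$$\sum_i\|\partial_i\tilde G(H_{i-1})\|^2\le C(\Lambda\Theta+\Lambda^2\kappa)\le C\Lambda\Theta .$$
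By (8), Lemma 1 and Cauchy–Schwarz,
$$|\mathbb E\tilde G(U)-\mathbb EG|=\Big|\sum_i\mathbb E\big[\delta_i\,\partial_i\tilde G(H_{i-1})\big]\Big|\le C\sqrt{\kappa\Lambda\Theta}. \tag{10}$$

**Step 4: conclusion.** Combining (5), (6), (7) and (10) yields
$$\alpha\Phi\le\varepsilon+s+C\sqrt{\Delta\Lambda\kappa\Phi}+C\Lambda\kappa .$$
Hence $\Phi\le C(\Delta\Lambda\kappa+\varepsilon+s)$. Bounding KL by $\chi^2$, the fitted table of $X_j$ contributes at most $C(K_j+\|v_j(Y)\|^2)$ to $\mathrm{KL}(P\|\hat Q)$. Add the latent part, take expectations, use (1), and rescale $\varepsilon$. ∎

## C The factor is optimal

We prove Theorem 4, with absolute constants throughout. Consider 3-CNF formulas in which every variable occurs in exactly five clauses. For some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which at most a $1-\varepsilon_0$ fraction of the clauses can be satisfied (Feige, 1998).

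**Construction.** Let the formula have $\nu$ variables. For each variable $x$, create latent variables $h_x,h_{\bar x},z_x$, so that $m=3\nu$. Create the following observed variables, each with a target in $\{1,2\}^3$.

| Type | One for each | Parents | Target |
|---|---|---|---|
| (a) | variable $x$ | $z_x$ | $(1,2,1)$ |
| (b) | literal $\ell$ of a variable $x$ | $h_\ell,z_x$ | $(1,2,2)$ |
| (c) | variable $x$ | $h_x,h_{\bar x}$ | $(1,1,2)$ |
| (d) | clause | its three literals | $(1,2,2)$ |

Take $R=\lfloor\Delta/7\rfloor$ copies of this observed layer. All out-degrees are at most $\Delta$. If $c\le1/7$, the hypothesis forces $\Delta\ge7$, so $R\ge\Delta/14$.

For $r=1,2,3$, let $D_r$ be the product distribution with uniform anchors and $D_r(X_j=0)=2^{-t_{jr}}$, where $t_j$ is the target of $X_j$. Let $D$ be the uniform mixture of the three. It can be sampled in polynomial time. We measure weights in base 2, so that $s_j(y)=-\log_2Q(X_j=0\mid y)$ is affine in $y$ with nonnegative coefficients.

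**A satisfying assignment gives a good model.** Define three latent states $y^1,y^2,y^3$. Across them, each $z_x$ takes the values $(0,1,0)$, each true literal $(0,1,1)$, and each false literal $(0,0,1)$. Give every observation leak weight 1. Put weight 1 on the following parents, and weight 0 elsewhere:

- in (a), on $z_x$;
- in (b), on $h_\ell$, and also on $z_x$ if $\ell$ is false;
- in (c), on the false literal;
- in (d), on one true literal.

This model is $\frac18$-positive, and $s_j(y^r)=t_{jr}$. With uniform latent variables, $Q^{\rm obs}\ge\eta^mD_r$ pointwise for each $r$. Hence $\mathrm{OPT}\le3\nu\log(1/\eta)$.

**A good model gives a good assignment.** Let $\hat Q$ be any output. Since $\hat Q(x)\le\sum_y\hat Q(x\mid y)$, marginalizing the anchors and applying Jensen's inequality gives
$$\mathrm{KL}(D_r\|\hat Q^{\rm obs})\ge-2m\log2-2\log\max_y\sum_x\sqrt{D_r(x)\hat Q(x\mid y)}.$$
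Let $y^r$ attain the maximum. Call $j$ *violated* if $|s_j(y^r)-t_{jr}|>0.1$ for some $r$. The affinity is a product over $j$, and each violation contributes a factor bounded away from 1. Also
$$\frac13\sum_r\mathrm{KL}(D_r\|\hat Q^{\rm obs})\le\mathrm{KL}(D\|\hat Q^{\rm obs})+\log3 .$$
So at most $C(\mathrm{KL}(D\|\hat Q^{\rm obs})+\nu)$ observations are violated.

Each copy of the layer defines an assignment, computable from $\hat Q$: for each variable, make false the literal with the larger weight in its observation (c). Suppose that observations (a), (b) and (c) of $x$ are not violated in this copy.

- By (a), $z_x$ takes the values $(0,1,0)$.
- By (b), both literals of $x$ are off in state 1 and on in state 3.
- By (c), the literals that are on in state 2 have total weight at most $0.2$, and those that are off have total weight at least $0.8$.

Thus a literal that is on in state 2 is assigned true. Now consider a clause whose observation (d) is not violated, and whose three variables are as above. Since $s_j(y^2)>s_j(y^1)$, one of its literals is on in state 2, so the clause is satisfied. Each violated observation therefore spoils at most five clauses.

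For a satisfiable formula, Markov's inequality gives $\mathrm{KL}(D\|\hat Q^{\rm obs})\le8c\Delta\nu$ with probability at least $1/2$. Since $c\Delta\ge1$, some copy then has at most $C'c\nu$ violations, where $C'$ does not depend on $c$. For small enough $c$, its assignment satisfies more than a $1-\varepsilon_0$ fraction of the $5\nu/3$ clauses. Checking all copies decides the gap problem with one-sided error. ∎

## D Without anchors, no polynomial factor is possible

We prove Theorem 5. Vertex cover is NP-hard in graphs of maximum degree 3 (Garey et al., 1976). It remains so in triangle-free graphs of maximum degree 3, because subdividing an edge twice raises the optimum by exactly one (Poljak, 1974).

Take such a graph, with a large number $n$ of vertices, and a budget $m\le n$. Put $\chi(t)=(-1)^t$, $\rho=n^{-b-4}$, $\varepsilon=\rho^4$, and
$$D(x)=2^{-n}\Big(1+\rho\sum_{uv\text{ an edge}}\chi(x_u)\chi(x_v)\Big).$$
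To sample from $D$, draw $x$ uniformly. Then, with probability $\rho$ times the number of edges, choose a random edge and copy one endpoint to the other.

**A cover gives a good model.** Given a cover of size $m$, assign each edge to an endpoint in the cover. Give each cover vertex $h$ an independent uniform latent variable $Y_h$, and set
$$Q_\rho(X_u=0\mid y)=\tfrac12\big(1+\tfrac12\chi(y_u)\big)^{\mathbf 1[u\text{ in the cover}]}\prod_{h:\ hu\text{ assigned to }h}\big(1+2\rho\chi(y_h)\big).$$
This is a $\frac18$-positive noisy-or model with degrees at most 4.

For a vertex set $S$ spanning $e(S)$ edges, expanding in $\rho$ gives
$$\mathbb E_{Q_\rho}\prod_{u\in S}2(1-X_u)=1+\rho\,e(S)+(\text{terms of degree}\ge2\text{ in }\rho).$$
Under $D$, the same moment is exactly $1+\rho\,e(S)$. These moments determine a signed measure, so $D$ is the first-order Taylor polynomial of $Q_\rho^{\rm obs}$ in $\rho$.

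Each $Q_\rho(x\mid y)$ is a product of $n$ factors that are at least $1/8$ and have bounded derivatives in $\rho$. Hence $|\partial_\rho Q_\rho^{\rm obs}|\le CnQ_\rho^{\rm obs}$ and $|\partial_\rho^2Q_\rho^{\rm obs}|\le Cn^2Q_\rho^{\rm obs}$. It follows that $Q_\rho^{\rm obs}(x)=\Theta(2^{-n})$ and $|Q_\rho^{\rm obs}(x)-D(x)|\le Cn^2\rho^22^{-n}$. Bounding KL by $\chi^2$ gives $\mathrm{OPT}\le Cn^4\rho^4$.

**A good model gives a cover.** If a cover exists, then with probability at least $1/2$ the output has divergence at most $C\rho^3$ from $D$. By Pinsker's inequality, it is then within total variation $\rho/(100n)$ of $D$.

Let $f_{hu}$ be its failure probabilities. Let $\gamma_{hu}\ge0$ be the standard deviation of $f_{hu}^{Y_h}$ divided by its mean. Independence of the latent variables gives, for $u\ne v$,
$$\frac{\hat Q(X_u=0,X_v=0)}{\hat Q(X_u=0)\,\hat Q(X_v=0)}=\prod_h(1+\gamma_{hu}\gamma_{hv}).$$
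The left side is within $\rho/(4n)$ of $1+\rho$ for an edge, and within $\rho/(4n)$ of $1$ for a non-edge. Since $m\le n$ and $e^{\rho/4}\le1+\rho/2$, a pair $uv$ is an edge exactly when $\gamma_{hu}\gamma_{hv}>\rho/(4n)$ for some $h$.

For each $h$, choose a vertex $u_h$ maximizing $\gamma_{hu}$. Suppose that $h$ witnesses the edge $uv$ and that $u_h\notin\{u,v\}$. Then $h$ also witnesses $u_hu$ and $u_hv$, which creates a triangle. So the at most $m$ vertices $u_h$ form a cover. We can compute and verify this cover, which puts vertex cover in RP. ∎
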